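# Large-System Sum Rate of Energy-Minimizing User Selection for Multiuser MIMO Downlink in the Long-Block Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—Joint user selection and vector precoding (US-VP) serves, in each block of $T$ symbols, the users whose data can be zero-forced with the least energy. The users are not told who has been served. Its sum rate has so far been assessed through replica approximations and a genie-aided bound. This paper evaluates the actual mutual information. We assume i.i.d. Rayleigh fading, per-block power normalization, and a fixed number $\rho<1$ of selected users per antenna. The number of antennas tends to infinity before $T$ does, and the number $\alpha\ge1$ of users per antenna may depend on $T$ arbitrarily.

For Gaussian signaling, with neither alphabet relaxation nor receiver channel knowledge, the energy penalty and the sum rate are determined exactly. At signal-to-noise ratio $P$, the best sum rate over all $\rho$ and $\alpha$ is
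$$\ln(1+P)-1+\frac{e^{P/(1+P)}}{1+P}$$
nats per antenna, less than one nat below dirty-paper coding.

For a finite constellation $\mathcal X$ whose relaxed alphabets are separated and avoid the origin, too many users destroy the scheme. If $\liminf T^{-1}\ln\alpha>\ln|\mathcal X|$, the energy penalty tends to zero, but so does the sum rate per antenna, even with receiver channel knowledge. This threshold is sharp for phase shift keying without relaxation.

## I. Introduction

In the multiuser multiple-input multiple-output (MIMO) downlink, a base station with $N$ antennas sends independent data to $K$ users who cannot cooperate. Dirty-paper coding (DPC) attains the capacity region [3], but is hard to implement. Zero-forcing beamforming (ZFBF) is simple, and pays for its simplicity with the energy needed to invert the channel, called the energy penalty.

User selection (US) and vector precoding (VP) [7], [8] both reduce this penalty. US is asymptotically optimal when $K$ grows with $N$ fixed [5], whereas its benefit has been observed to fade when both grow together [6]. Takeuchi and Kawabata [2] proposed data-dependent US (DD-US), in which the selection is renewed every $T$ symbols and depends on the data. Takeuchi, Müller, and Kawabata [1] extended it to joint US-VP. They approximated the minimum energy penalty under replica symmetry (RS) and one-step replica symmetry breaking, and concluded that the reduced penalty gives a higher sum rate than separate US and VP.

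That conclusion rests on an upper bound in which a genie tells each user whether it has been selected. The rate analysis in [2] also assumes error-free detection. However, a larger pool of users both lowers the energy and makes selection a rarer event to detect. The genie hides the second effect, so these analyses cannot tell how far the scheme can be improved.

This paper answers the question for long blocks, without a genie or any replica assumption. The governing parameter is $\gamma\approx T^{-1}\ln(K/N)$.

1. For DD-US with Gaussian signaling, Theorems 1 and 2 give the energy penalty and the sum rate for all $\gamma$, including $\gamma\to0$ and $\gamma\to\infty$. The receivers are assumed to have no channel state information (CSI). Corollary 1 gives the best sum rate in closed form.
2. For finite constellations with separated relaxed alphabets that avoid the origin, Theorem 3 shows that the transmit block becomes asymptotically rank one above $\gamma=\ln|\mathcal X|$, and that the sum rate per antenna vanishes. Below this threshold, DD-US with phase shift keying (PSK) delivers its full rate at high signal-to-noise ratio (SNR).

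We know of no earlier evaluation of this sum rate. Gaussian comparison inequalities, recently extended to non-convex matrix problems [9], bound optimal values from one side. Relative-entropy constraints resembling ours describe extreme principal minors of Wishart matrices [10]. The cost of explicitly addressing a few users among many is studied in [11]. The closest analogue of our rate formula is strongly asynchronous communication [12], where a rare transmission must likewise be distinguished from a background.

Three ideas in the proofs are borrowed. Removing one user is the cavity idea of statistical physics. The existence of a low-energy subset is proved by planting [14] and posterior resampling, as in the proof of the spread lemma by Mossel, Niles-Weed, Sun, and Zadik [13]. The rate bound in Theorem 3 uses Sato's device of correlating the receiver noises [15].

Section II defines the model, and Section III states the results. Section IV evaluates the formulas, and Section V concludes. The longer proofs are in the appendices.

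### A. Notation

Logarithms are natural. We write $[u]_+=\max\{u,0\}$ and $\ln^+u=[\ln u]_+$. The binary entropy function is $H_b$, and
$$d(u)=u-1-\ln u,\qquad D(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}.$$
The Euclidean, Frobenius, and operator norms are $|\cdot|$, $\|\cdot\|_F$, and $\|\cdot\|$. The rows of a matrix $B$ indexed by $J$ form $B_J$. Positive constants $c,C$ do not depend on $N$ or $T$, and may change from line to line.

## II. System Models

### A. MIMO Broadcast Channel

In one block the base station sends $V\in\mathbb C^{N\times T}$, with $\|V\|_F^2=NTP$. User $k$ receives the row vector
$$y_k=h_kV+n_k,\qquad h_k\sim\mathcal{CN}(0,I_N/N),\quad n_k\sim\mathcal{CN}(0,I_T).$$
Its data block $x_k\in\mathbb C^T$ has i.i.d. entries. All channels, noises, and data blocks are independent. The matrices with rows $h_k$ and $x_k$ are $H$ and $X$, and the base station knows both.

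### B. Joint User Selection and Vector Precoding

Each symbol $x$ has a closed relaxed alphabet $\mathcal M_x\ni x$. Given $m<N\le K$, US-VP [1] chooses a set $S$ of $m$ users and a matrix $U\in\mathbb C^{N\times T}$ that minimize $\|U\|_F^2$ subject to
$$h_kU\in\prod_{t=1}^T\mathcal M_{x_{k,t}}\qquad\text{for all }k\in S.$$
It then sends
$$V=aU,\qquad a=\sqrt{P/\hat q},\qquad \hat q=\frac{\|U\|_F^2}{NT}.\tag{1}$$
The energy penalty per selected user is $\hat qN/m$. The data of the other users are discarded. We set $s_k=1$ if $k\in S$, and $s_k=0$ otherwise.

DD-US is the case $\mathcal M_x=\{x\}$, in which $U=H_S^{\mathrm H}(H_SH_S^{\mathrm H})^{-1}X_S$. For nonzero symbols its minimizer is almost surely unique, because the energies of distinct sets are distinct rational functions of the real and imaginary parts of $H$.

The sum rates without and with receiver CSI are
$$R=\frac1T\sum_{k=1}^KI(x_k;y_k),\qquad R_{\mathrm{CSI}}=\frac1T\sum_{k=1}^KI(x_k;y_k\mid H)\ \ge R.$$

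**Remark 1.** The quantity $R$ is the one to which the sum rate is reduced in the proof of [1, Lemma 3]. It is achieved by coding across independently faded blocks. If $H$ stays fixed for many blocks, the mutual-information sum rate lies between $R$ and $R_{\mathrm{CSI}}$. In [1] the power is normalized over a fading period, and the normalizing factor is then assumed to be deterministic. Equation (1) is that rule with a period of one block.

## III. Main Results

### A. Large-System Analysis

Fix $\rho\in(0,1)$ and $P>0$, and let $\alpha=\alpha_T\ge1$ be any sequence. We first let $N\to\infty$ with $K/N\to\alpha$ and $m/N\to\rho$, and then let $T\to\infty$.

A quantity is $o(1)$ if $\lim_T\limsup_N$ of its absolute value is zero. Convergence in probability is understood in the same way. The symbols $o_N(1)$ and $o(N)$ refer to the first limit alone. An event holds with high probability (w.h.p.) if its probability tends to one as $N\to\infty$, for every sufficiently large $T$.

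Let $\kappa=\rho/\alpha$, to be read as $m/K$ in finite-size identities, and define
$$\gamma=\frac{H_b(\kappa)}{\kappa T}.$$
This is the entropy of the selection per transmitted data symbol. Indeed,
$$\ln\binom Km=NT\rho\gamma+o(N),\qquad \ln\frac1\kappa\le\gamma T\le1+\ln\frac1\kappa.\tag{2}$$

Our first lemma replaces the genie. Fix a user $k$ and drop its index from $x_k,y_k,s_k$. Let $V'$ be the matrix that DD-US would send if this user were absent, and let $p_0$ be the density of $z=h_kV'+n_k$. Let $P_x$ be the prior law of $x$, and let $\mu$ be the law of $(x,y)$ given $s=1$, with $y$-marginal $\mu_y$. Define
$$f=\kappa\,\frac{d\mu}{d(P_x\otimes p_0)},\qquad \bar f=\kappa\,\frac{d\mu_y}{dp_0}.$$

**Lemma 1.** For DD-US with almost surely nonzero symbols, and for all finite $m<N\le K$ and $T$,
$$\left|R-\frac mT\,\mathbb E_\mu\big[\ln^+f-\ln^+\bar f\big]\right|\le\frac{3m}T.\tag{3}$$
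Moreover,
$$\max\{\ln^+f,\ \ln^+\bar f\}\le T\ln(1+P)+|y|^2.\tag{4}$$

*Proof of Lemma 1:* Given $V'$, the vector $z$ is Gaussian with covariance $I+V'^{\mathrm H}V'/N$. This matrix is at least $I$ and has trace $T(1+P)$. Hence $p_0(y)\ge\pi^{-T}(1+P)^{-T}e^{-|y|^2}$. The noise density is at most $\pi^{-T}$, so $f,\bar f\le\pi^{-T}/p_0(y)$. This proves (4).

Removing a non-selected user does not change the minimizer. Thus $y=z$ when $s=0$. Since $z$ is independent of $x$, the law of $(x,y)$ has density $1+f-g$ with respect to $P_x\otimes p_0$, where $g=\Pr(s=1\mid x,z)\in[0,1]$. Both $f$ and $g$ integrate to $\kappa$.

The relative entropy of this law with respect to $P_x\otimes p_0$ is $\int\varphi(1+f-g)$, where $\varphi(u)=u\ln u-u+1\ge0$. We have
$$f\ln^+f-f\ \le\ \varphi(1+f-g)\ \le\ f\ln^+f+f+g.$$
The lower bound is trivial for $f<1$, and follows from $\varphi(1+f-g)\ge\varphi(f)$ otherwise. The upper bound follows from convexity, together with $\varphi(1-g)\le g$ and $\varphi(1+f)\le f\ln(1+f)$.

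The relative entropy therefore differs from $\kappa\mathbb E_\mu\ln^+f$ by an amount in $[-\kappa,2\kappa]$. The same argument applies to the law of $y$, with $p_0$ and $\bar f$. The difference of the two relative entropies is $I(x;y)$, and $R=KI(x;y)/T$. ∎

### B. Energy Penalty

Let $p\in(0,\rho)$ be the unique solution of
$$D(\rho\|p)=\rho\gamma,\tag{5}$$
and set
$$q=\frac p{1-p},\qquad v=\frac p\rho,\qquad \omega=\frac{1-p}{1-\rho},\qquad \sigma=\frac{P(1-p)}\rho.$$
Equation (5) is equivalent to
$$\rho\,d(v)+(1-\rho)\,d(\omega)=\rho\gamma.\tag{6}$$

**Theorem 1.** Consider DD-US with $x_k\sim\mathcal{CN}(0,I_T)$. Then $\hat q=(1+o(1))q$ w.h.p. If $\liminf_T\gamma>0$, then w.h.p. $\hat q=(1+O(T^{-2}))q$, and every eigenvalue of $U^{\mathrm H}U/N$ equals $(1+O(T^{-1/2}))q$.

*Proof of Theorem 1:* See Appendix A. ∎

The statement about every eigenvalue is needed for the sum rate. A single outlying eigenvalue could change the exponent of the probability that interference looks like a selected user's signal.

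**Remark 2.** For Gaussian signaling, the RS equation of [1, Proposition 1] reads $q_0/(1+q_0)=\rho v_T$. Here $v_T$ is the mean of a $\mathrm{Gamma}(T,1)/T$ variable conditioned to lie below its $\kappa$-quantile. If $\gamma$ has a finite positive limit, Cramér's theorem gives $d(v_T)=\gamma+o(1)$. By (6), $d(v)$ stays strictly below $\gamma$. Hence RS underestimates the energy penalty by a non-vanishing factor in this regime.

### C. Sum Rate for Gaussian Signaling

**Theorem 2.** For DD-US with $x_k\sim\mathcal{CN}(0,I_T)$,
$$\frac RN=\rho\Big[\ln(1+\sigma)+d(v)-[\gamma-\eta]_+\Big]_++o(1),\qquad \eta=d\Big(\frac{1+\sigma}{1+P}\Big).\tag{7}$$

*Proof of Theorem 2:* See Appendix B. ∎

The term $\ln(1+\sigma)$ is the rate of an interference-free link at the receive SNR $\sigma$. Selected data have the atypical power $v<1$, so that being selected carries a further $d(v)$ nats per symbol. The last term is the price of blind detection. The received energy resolves up to $\eta$ of the selection entropy $\gamma$, and the rest is paid out of the data rate.

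As $\gamma\to0$, (7) tends to $\rho\ln(1+P(1-\rho)/\rho)$, the rate of ZFBF with random US (ZFBF-RUS). The largest possible improvement is as follows.

**Corollary 1.** Let
$$\rho_*=1-\frac{e^{P/(1+P)}}{1+P},\qquad C_*(P)=\ln(1+P)-\rho_*.$$
For DD-US with Gaussian signaling, $R/N\le C_*(P)+o(1)$ for every fixed $\rho\in(0,1)$ and every sequence $\alpha_T\ge1$. Equality holds for $\rho=\rho_*$ and $\gamma\to\infty$.

*Proof of Corollary 1:* Put $\beta=\ln(1+P)-P/(1+P)>0$, so that $\rho_*=1-e^{-\beta}$. By (6), the main term of (7) is at most $[\Psi]_+$, with equality when $\gamma\ge\eta$, where
$$\Psi=\rho\{\ln(1+\sigma)+\eta\}-(1-\rho)d(\omega)=\beta+(1-\rho)(1-\beta+\ln\omega)-\frac{1-p}{1+P}.$$
Since $1-\beta+\ln\omega\le\omega e^{-\beta}$ and $e^{-\beta}>1/(1+P)$,
$$\Psi\le\beta+(1-p)\Big(e^{-\beta}-\frac1{1+P}\Big)\le\beta+e^{-\beta}-\frac1{1+P}=C_*(P).$$
If $\gamma\to\infty$, then $p\to0$ and $\eta$ stays bounded. For $\rho=\rho_*$, both inequalities then become equalities in the limit. ∎

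The large-system DPC sum rate per antenna tends to $\ln(1+P)$ as $\alpha\to\infty$, by uplink–downlink duality [4]. Thus the unavoidable gap, in nats per antenna, equals the optimal load $\rho_*$. It is always below one, and tends to one as $P\to\infty$.

### D. Sum Rate for Finite Constellations

**Assumption 1.** The symbols are uniform on a finite set $\mathcal X$ with $|\mathcal X|\ge2$. The relaxed alphabets do not contain $0$, and any two of them are at distance at least $\Delta>0$.

This covers DD-US with PSK or quadrature amplitude modulation, the continuous relaxation of QPSK [8] used in [1], and the usual lattice relaxations [7]. Let $r_0>0$ be the smallest modulus in $\bigcup_x\mathcal M_x$.

**Theorem 3.** Suppose that Assumption 1 holds.

(i) If $\liminf_T\gamma>\ln|\mathcal X|$, then w.h.p.
$$\hat q=\frac{(1+o(1))\,r_0^2}{T(\gamma-\ln|\mathcal X|)},\qquad \|U\|^2=(1-o(1))\|U\|_F^2.\tag{8}$$
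Moreover, $R/N\le R_{\mathrm{CSI}}/N=o(1)$ for every fixed $P$.

(ii) If $\limsup_T\gamma<\ln|\mathcal X|$ and DD-US with PSK is used, then for all sufficiently large $P$,
$$\rho\ln|\mathcal X|-\frac{C\ln P}P-o(1)\ \le\ \frac RN\ \le\ \rho\ln|\mathcal X|+o(1),$$
where $C$ does not depend on $P$.

*Proof of Theorem 3:* See Appendix C. ∎

Above the threshold, there are enough users to fill $S$ with users who all hold the same data block. One beam then serves all $T$ time slots. This is asymptotically the cheapest choice, but it uses only one of the $T$ temporal dimensions.

ZFBF-RUS with a schedule agreed in advance has a positive rate per antenna that does not depend on $\alpha$. Hence the sum-rate advantage of joint over separate US-VP reported in [1] does not extend to all parameters. By Remark 1, the collapse also occurs under slow fading.

## IV. Numerical Results

Table I evaluates Corollary 1. All rates are in bits per symbol per antenna, and ZFBF-RUS is optimized over $\rho$.

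**Table I. Best sum rates for Gaussian signaling.**

| $P$ (dB) | ZFBF-RUS | DD-US, $C_*$ | $\rho_*$ | DPC, $\alpha\to\infty$ |
|---|---|---|---|---|
| 0 | 0.53 | 0.75 | 0.18 | 1.00 |
| 5 | 1.03 | 1.36 | 0.49 | 2.06 |
| 10 | 1.76 | 2.34 | 0.77 | 3.46 |
| 20 | 3.83 | 5.25 | 0.97 | 6.66 |

Table II evaluates Theorems 1 and 2. The last reductions of the energy penalty buy little rate, and the interference-free expression increasingly overstates the sum rate.

**Table II. Dependence on $\gamma$ for $P=10$ dB and $\rho=0.6$.**

| $\gamma$ | 0 | 0.034 | 0.32 | 1.25 | $\infty$ |
|---|---|---|---|---|---|
| Energy penalty $q/\rho$ | 2.50 | 1.67 | 0.71 | 0.19 | 0 |
| $\rho\log_2(1+\sigma)$ | 1.76 | 1.93 | 2.20 | 2.40 | 2.49 |
| Sum rate (7), in bits | 1.76 | 1.93 | 2.10 | 2.22 | 2.26 |

The parameters $\alpha=4$, $T=64$, $\rho=0.5$ used in [1] give $\gamma\approx0.047$, far below the QPSK threshold $\ln4$.

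## V. Conclusions

In the long-block limit, energy-minimizing DD-US with Gaussian signaling and no receiver CSI can be improved up to $C_*(P)$ and no further. For finite constellations satisfying Assumption 1, a pool that is exponentially larger than $|\mathcal X|^T$ users per antenna makes the sum rate per antenna vanish.

The results concern the exact minimizer rather than a greedy approximation. They do not give the exact performance at fixed $T$. For Gaussian signaling under slow fading, (7) is proved only as a lower bound.

## Appendix A: Proof of Theorem 1

By passing to subsequences in $T$, it suffices here and in Appendix B to treat two cases: $\gamma\to0$, and $\gamma\ge\gamma_0>0$.

### A. A Constraint on All Subsets

Fix a set $J$ of $m\ge T$ users, and put $G=\sqrt NH$. The zero-forcing solution for $J$, multiplied by $N^{-1/2}$, has the Gram matrix
$$F_J=X_J^{\mathrm H}(G_JG_J^{\mathrm H})^{-1}X_J.$$
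Write $X_J=O(X_J^{\mathrm H}X_J)^{1/2}$ with $O^{\mathrm H}O=I_T$, and set
$$A=\frac1NX_J^{\mathrm H}X_J,\qquad W=\frac1N\big[O^{\mathrm H}(G_JG_J^{\mathrm H})^{-1}O\big]^{-1}.$$
Then $F_J=A^{1/2}W^{-1}A^{1/2}$. By unitary invariance and the Schur complement formula, $NW$ is a standard $T\times T$ complex Wishart matrix with $N-m+T$ degrees of freedom, independent of $X_J$.

Let $q_t$ be the eigenvalues of $F_J$. The numbers $p_t=q_t/(1+q_t)$ are the eigenvalues of $(A+W)^{-1/2}A(A+W)^{-1/2}$. They form a Jacobi ensemble [16, Ch. 3], with density proportional to
$$\prod_tp_t^{m-T}(1-p_t)^{N-m}\prod_{t<t'}(p_t-p_{t'})^2.\tag{9}$$

Put $\Phi(B)=\operatorname{Tr}B-T-\ln\det B$. For fixed $T$, Cramér's theorem gives a large deviation principle for $(A,W)$ at speed $N$, with rate function
$$\mathcal I=\rho\,\Phi\Big(\frac A\rho\Big)+(1-\rho)\,\Phi\Big(\frac W{1-\rho}\Big)=\Phi(A+W)+\sum_tD(\rho\|p_t).$$
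The second equality uses $\det A=\det(A+W)\prod_tp_t$ and $\det W=\det(A+W)\prod_t(1-p_t)$. By (2) and the union bound, w.h.p. every $m$-subset satisfies
$$\mathcal I\le T\rho\gamma+1/T.\tag{10}$$

With $u_t=q_t/q$, concavity of the logarithm gives
$$D(\rho\|p_t)-D(\rho\|p)=-\rho\ln u_t+\ln(1-p+pu_t)\ge-(\rho-p)\ln u_t.$$
Thus (5) and (10) imply
$$\Phi(A+W)+(\rho-p)\sum_td(u_t)\le\frac1T+(\rho-p)\sum_t(u_t-1).\tag{11}$$
The left-hand side is non-negative. Therefore, w.h.p.,
$$\frac{\hat q}q\ge1-\frac1{(\rho-p)T^2}.\tag{12}$$
Since $\gamma T\ge\ln(1/\rho)$, (5) gives $\rho-p\ge cT^{-1/2}$. If $\gamma\ge\gamma_0$, it gives $\rho-p\ge c$.

### B. A Tilted Distribution

Assume $\gamma\ge\gamma_0$ in this subsection and the next. We show that w.h.p.
$$\hat q\le(1+CT^{-2})q.\tag{13}$$

Set $\epsilon=T^{-2}$, $M=\lceil m/(1-\epsilon)\rceil$, and $\rho'=\rho/(1-\epsilon)$. Define $p'<\rho'$ by $D(\rho'\|p')=\rho'(\gamma-2\epsilon)$. Then $\rho'-p'\ge c$. The partial derivatives of $D(\rho\|p)/\rho$ with respect to $\rho$ and $\ln p$ are
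$$\frac1{\rho^2}\ln\frac{1-p}{1-\rho}\qquad\text{and}\qquad-\frac{\rho-p}{\rho(1-p)}.$$
In the relevant range the first is bounded, and the second is at most $-c$. Hence $p'=(1+O(\epsilon))p$, uniformly in $\gamma\ge\gamma_0$.

For a set $J$ of at most $M$ users, define
$$\Lambda_J=\frac{\det(G_JG_J^{\mathrm H})}{\det(G_JG_J^{\mathrm H}+X_JX_J^{\mathrm H})}=\frac1{\det(I+F_J)},\qquad L_J=\frac{\Lambda_J^n}{\mathbb E\Lambda_J^n},\qquad n=N\Big(\frac{\rho'}{p'}-1\Big).$$
The *tilted law* of the channels and data of the users $[M]=\{1,\dots,M\}$ has density $L_{[M]}$ with respect to the original law. It is exchangeable.

The tilt multiplies (9), with $M$ in place of $m$, by $\prod_t(1-p_t)^n$. By Laplace's method, every $p_t$ then converges in probability to $\lim M/(N+n)=p'$ as $N\to\infty$. Under the tilted law, therefore, w.h.p.
$$T^{-1}\operatorname{Tr}F_{[M]}\le(1+CT^{-2})q.\tag{14}$$

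We next control $L_J$ for all $J\subset[M]$. Let $b_i=\Lambda_{[i]}/\Lambda_{[i-1]}$, and condition on the first $i-1$ users under the original law. By Gram–Schmidt orthogonalization, $b_i$ is the ratio of the squared projections of the $i$th row of $(G,X)$ on two nested subspaces. Their dimensions are $N-i+1$ and $N+T-i+1$. Thus $b_i\sim\mathrm{Beta}(N-i+1,T)$, independently of the preceding users. In particular, under the original law,
$$\mathbb E\big[L_{[M]}\mid(h_k,x_k)_{k\in J}\big]=L_J.\tag{15}$$

Under the tilted law the $b_i$ are independent $\mathrm{Beta}(N+n-i+1,T)$ variables. The negative logarithm of a $\mathrm{Beta}(u,T)$ variable is distributed as a sum of independent exponential variables with rates $u,\dots,u+T-1$. Hence, jointly in $j$,
$$\ln L_{[j]}\overset{\mathrm d}=\sum_{i=1}^j\sum_{l=0}^{T-1}\{-c_{il}E_{il}-\ln(1-c_{il})\},\qquad c_{il}=\frac n{N+n-i+1+l}\in(0,1),$$
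where the $E_{il}$ are independent standard exponential variables.

Put $\theta=j/M$, $\tau=\min\{\theta,1-\theta\}$, and $\ell=\ln(e/\tau)$. Expressions multiplied by $\tau$ are read as zero when $\tau=0$. A Riemann sum gives the tilted mean of $\ln L_{[j]}$, uniformly in $j$:
$$e_j=\sum_{i\le j}\sum_ld(1-c_{il})=NT\,D(\theta\rho'\|\theta p')+o(N).$$
The second derivative of this divergence in $\theta$ is
$$\frac{(\rho'-p')^2}{(1-\theta\rho')(1-\theta p')^2}\ge c.$$
Consequently $e_j\le\theta e_M-cMT\tau+o(N)$.

By Bernstein's inequality [17, Sec. 2.4], a sum of $r$ terms $c_{il}(E_{il}-1)$ exceeds $\sqrt{2ru}+u$ in absolute value with probability at most $2e^{-u}$. Take $u=MH_b(\theta)+2\ln M$. For $|J|=j\le M/2$, apply the inequality to $\ln L_J$. For $j>M/2$, apply it to $\ln L_{[M]}-\ln L_J$, and note that $\ln L_{[M]}=e_M+o(N)$ w.h.p. In both cases $r=MT\tau$.

Since $H_b(\theta)\le\tau\ell$, the union bound shows that w.h.p. under the tilted law, for all $J\subset[M]$,
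$$\ln L_J\le\theta e_M+M\tau\big(\sqrt{2T\ell}+\ell-cT\big)+o(N).\tag{16}$$

### C. Planting and Resampling

Consider $K+M$ users. Choose an $M$-subset $\mathcal A$ uniformly and give it the tilted law. Give the other $K$ users the original law, independently. Let $\mathcal N=\binom{K+M}M$.

The likelihood ratio of the whole array with respect to the original law is $Z=\mathcal N^{-1}\sum_{|J|=M}L_J$. Hence $\Pr(Z\le1/N)\le1/N$ in the planted model.

Draw a second set $\mathcal A'$ from the posterior law of $\mathcal A$, which assigns probability $L_J/(\mathcal NZ)$ to $J$. The users in $\mathcal A'$ also have the tilted law, so they satisfy (14) w.h.p. We show that $\mathcal A'$ is almost disjoint from $\mathcal A$.

Condition on $\mathcal A$ and its users, and assume (16). By (15),
$$\mathbb E\Big[\mathcal N^{-1}\sum_{|J|=M,\ |J\cap\mathcal A|=j}L_J\Big]=\mathcal N^{-1}\binom K{M-j}\sum_{J\subset\mathcal A,\ |J|=j}L_J.\tag{17}$$
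Log-concavity of binomial coefficients gives $\binom{K+M}j\ge\mathcal N^\theta$. Therefore
$$\mathcal N^{-1}\binom K{M-j}\le\mathcal N^{-1}\binom{K+M-j}{M-j}=\frac{\binom Mj}{\binom{K+M}j}\le\binom Mj\mathcal N^{-\theta}.$$

The function $H_b(u)/u$ is decreasing, and its derivative with respect to $\ln u$ lies in $[-2,-1]$ for $u\le1/2$. Since $\lim M/(K+M)\le\kappa/(1-\epsilon)$, we obtain $\ln\mathcal N\ge M(\gamma T-4\epsilon)+o(N)$. On the other hand, $e_M=M(\gamma T-2/T)+o(N)$. For large $T$, (17) is thus at most
$$\exp\Big\{M\Big[-\frac\theta T+\tau\big(\sqrt{2T\ell}+3\ell-cT\big)\Big]+o(N)\Big\}.$$

For $\epsilon\le\theta\le1-\epsilon$, we have $\ell\le1+2\ln T$, so the bracket is at most $-\epsilon/T$. For $\theta>1-\epsilon$, its positive terms are $O(T^{-3/2}\sqrt{\ln T})$, so it is at most $-1/(2T)$. The sum of (17) over $j\ge\epsilon M$ is therefore exponentially small in $N$.

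Markov's inequality and $Z>1/N$ now give $|\mathcal A'\cap\mathcal A|<\epsilon M$ w.h.p. Thus $\mathcal A'$ contains at least $m$ of the $K$ users with the original law. Deleting constraints cannot increase the minimum energy, so these users contain an $m$-subset satisfying the bound in (14). This proves (13).

### D. Completion of the Proof

Let $\gamma\ge\gamma_0$. Equations (12) and (13) give the claim for $\hat q$. For the optimal set, the right-hand side of (11) is $O(1/T)$. Hence every $u_t$, and every eigenvalue of $A+W$, is $1+O(T^{-1/2})$.

Let $\gamma\to0$. A fixed subset has $F_J\to\rho(1-\rho)^{-1}I$ by the law of large numbers, and $p\to\rho$. Together with (12), this gives $\hat q=(1+o(1))q$. ∎

For later use, the optimal set satisfies w.h.p.
$$\operatorname{Tr}A=(1+o(1))Tp,\qquad\operatorname{Tr}W=(1+o(1))T(1-p).\tag{18}$$
For $\gamma\ge\gamma_0$, this follows from the eigenvalue estimates just obtained. For $\gamma\to0$, it follows from (10) and $\Phi(B)\ge T\,d(\operatorname{Tr}B/T)$.

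## Appendix B: Proof of Theorem 2

### A. Data of the Selected Users

Let $\nu_x=\mathcal{CN}(0,vI_T)$.

**Lemma 2.** Fix $\delta>0$. If deterministic sets $\mathcal B\subset\mathbb C^T$, which may depend on $N$ and $T$, satisfy $\nu_x(\mathcal B)\le e^{-\delta T}$, then $\mu(x\in\mathcal B)=o(1)$.

*Proof of Lemma 2:* For a fixed $m$-subset $J$, change the law of $(X_J,W)$ by scaling $X_J$ by $\sqrt v$ and $W$ by $\omega$. The logarithm of the density of the new law with respect to the old one is
$$-N(v^{-1}-1)\operatorname{Tr}A-mT\ln v-N(\omega^{-1}-1)\operatorname{Tr}W-(N-m+T)T\ln\omega.$$
We have $(v^{-1}-1)p=\rho-p=-(\omega^{-1}-1)(1-p)$. On the event (18), the expression therefore equals $NT(\rho\gamma+o(1))$.

Fix $\zeta>0$. Under the new law, the probability that at least $\zeta m$ rows of $X_J$ lie in $\mathcal B$ is at most $2^me^{-\zeta\delta mT}$. By (2), the expected number of subsets with this property that also satisfy (18) is, under the old law, at most
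$$e^{o(1)NT}\,2^m\,e^{-\zeta\delta mT}.$$
This vanishes as $N\to\infty$ for all large $T$. Hence w.h.p. fewer than $\zeta m$ selected users have data in $\mathcal B$. By exchangeability, $\mu(x\in\mathcal B)$ is the expected fraction of such users. ∎

### B. Information Densities

In the rest of this appendix we condition on $s=1$. This preserves events that hold w.h.p., since $\kappa$ stays positive in the first limit. We write $\simeq$ when a difference tends to zero in probability.

Lemma 2 and the Chernoff bound give $|x|^2/(Tv)\simeq1$. Put $\bar a=\sqrt{P/q}$, so that $\bar a^2v=\sigma\le P/\rho$. By Theorem 1,
$$y=\bar ax+w+n_k,\qquad w=(a-\bar a)x,\qquad|w|^2/T\simeq0,$$
and $n_k$ is independent of $(x,w)$.

Let $\nu$ be the law of $(x,\bar ax+n_k)$ when $x\sim\nu_x$. We claim that $\nu(\mathcal B)\le e^{-\delta T}$ implies $\mu(\mathcal B)=o(1)$.

Let $\mathcal B_x$ denote the section of $\mathcal B$ at $x$. By Markov's inequality, the set of $x$ with $\Pr(\bar ax+n_k\in\mathcal B_x)>e^{-\delta T/2}$ has $\nu_x$-measure at most $e^{-\delta T/2}$. It is negligible by Lemma 2. For every other $x$, the Cauchy–Schwarz inequality applied to the Gaussian shift gives
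$$\Pr(\bar ax+w+n_k\in\mathcal B_x\mid x,w)\le e^{|w|^2-\delta T/4}.$$
This proves the claim.

Apply the claim to $\{d\mu/d\nu>e^{\delta T}\}$, and note that $\mu(d\mu/d\nu<e^{-\delta T})\le e^{-\delta T}$. We obtain $T^{-1}\ln(d\mu/d\nu)\simeq0$. The same holds for the $y$-marginals, with $\nu_y=\mathcal{CN}(0,(1+\sigma)I)$. The claim also gives $|y-\bar ax|^2/T\simeq1$ and $|y|^2/T\simeq1+\sigma$.

Substituting the Gaussian densities and using (2), we find
$$\frac1T\ln\frac f{\bar f}\simeq I_0:=\ln(1+\sigma)+d(v),\tag{19}$$
$$\frac1T\ln\bar f\simeq-\gamma-\ln\{\pi e(1+\sigma)\}-\frac1T\ln p_0(y).\tag{20}$$

### C. Interference Density

Suppose that $\gamma\ge\gamma_0$. Theorem 1, applied to $K-1$ users, shows that w.h.p. $\|V'^{\mathrm H}V'/N-PI\|\le CT^{-1/2}$. Split the Gaussian mixture $p_0$ into the contribution of this event and a remainder of total mass $o_N(1)$.

For fixed $T$, the first part is bounded below on the ball $|y|\le T$. The subset of this ball on which the remainder is larger therefore has Lebesgue measure $o_N(1)$. Its $\mu_y$-measure is also $o_N(1)$, because $\mu_y$ has density at most $\pi^{-T}$. Consequently
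$$-\frac1T\ln p_0(y)\simeq\ln\{\pi(1+P)\}+\frac{1+\sigma}{1+P}.$$
By (20), $T^{-1}\ln\bar f\simeq\eta-\gamma$. With (19), this gives
$$\frac1T(\ln^+f-\ln^+\bar f)\simeq[I_0+\eta-\gamma]_+-[\eta-\gamma]_+=\big[I_0-[\gamma-\eta]_+\big]_+.\tag{21}$$

Suppose instead that $\gamma\to0$. We have $\mu(\bar f<\kappa e^{-\delta T})\le e^{-\delta T}$, so the negative part of $T^{-1}\ln\bar f$ tends to zero in probability. By (19), the left-hand side of (21) is then $\simeq I_0$. Thus (21) holds in this case too.

### D. Passing to Expectations

By exchangeability,
$$\frac1T\mathbb E_\mu|y|^2=1+\frac{\mathbb E\|H_SV\|_F^2}{mT},$$
where the last expectation is unconditional. By Theorem 1 and (18), w.h.p.
$$\frac{\|H_SV\|_F^2}{mT}=\frac{a^2N\operatorname{Tr}A}{mT}=\sigma+o(1).$$
This variable is always at most $\|H\|^2NP/m$, whose second moment stays bounded as $N\to\infty$. Hence $\mathbb E_\mu|y|^2/T=1+\sigma+o(1)$.

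Since also $|y|^2/T\simeq1+\sigma$, Scheffé's lemma gives convergence in $L^1$. By (4), the left-hand side of (21) is uniformly integrable. Taking expectations and applying (3) proves (7). ∎

## Appendix C: Proof of Theorem 3

### A. Preliminaries

**Lemma 3.** Let a pool of at most $K'$ users, $K'\ge m$, be chosen independently of $H$, and fix $j\le T$. With probability at least $1-e^{-N}$,
$$\|H_JB\|_F\le\|B\|\left(\sqrt{8j}+\sqrt{1+\frac mN\ln\frac{eK'}m}\right)$$
for all sets $J$ of at most $m$ users in the pool and all $N\times T$ matrices $B$ of rank at most $j$.

*Proof of Lemma 3:* For fixed $J$, the supremum of $\|G_JB\|_F$ over such $B$ with $\|B\|\le1$ is a 1-Lipschitz function of $G_J=\sqrt NH_J$. Its mean is at most $\sqrt j\,\mathbb E\|G_J\|\le\sqrt{8jN}$. By Gaussian concentration, it exceeds its mean by $u$ with probability at most $e^{-u^2}$. Take $u^2=N+m\ln(eK'/m)$, and sum over the at most $(eK'/m)^m$ maximal sets $J$. ∎

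Taking the whole pool and $j=T$, we obtain w.h.p., for every $B$,
$$\|H_SB\|_F^2\le C(1+\gamma)T\|B\|^2.\tag{22}$$

Let $\delta>0$ be small, and let $E\subset\mathbb C^T$ be a subspace of dimension at most $\delta T$. Call $x\in\mathcal X^T$ *compatible* with $E$ if there are $\tilde x\in\prod_t\mathcal M_{x_t}$ and $w\in E$ such that $|w|^2\le T/\delta$ and $|\tilde x-w|^2\le\delta T$.

**Lemma 4.** At most $e^{T\psi(\delta)}$ blocks are compatible with $E$. Here $\psi$ depends only on $\Delta$ and $|\mathcal X|$, and $\psi(\delta)\to0$ as $\delta\to0$.

*Proof of Lemma 4:* The ball of radius $\sqrt{T/\delta}$ in $E$ has a $\sqrt{\delta T}$-net of size at most $(3/\delta)^{2\delta T}$. Two compatible blocks assigned to the same net point have relaxed points within distance $4\sqrt{\delta T}$. They therefore differ in at most $\zeta T$ positions, where $\zeta=16\delta/\Delta^2$. For $\zeta\le1/2$, the volume bound for Hamming balls gives the claim with
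$$\psi(\delta)=2\delta\ln(3/\delta)+H_b(\zeta)+\zeta\ln|\mathcal X|.\qquad∎$$

Put $\Gamma=\ln(1/\kappa)-T\ln|\mathcal X|$. By the law of large numbers, w.h.p. each block is held by at most $2K|\mathcal X|^{-T}$ users. Thus, simultaneously for all $E$, the users with compatible blocks form a pool of size at most
$$3m\,e^{\Gamma+T\psi(\delta)}.\tag{23}$$
Given $X$, each such pool is determined by a subset of $\mathcal X^T$. The number of these subsets does not depend on $N$, so w.h.p. Lemma 3 holds for all the pools at once.

Let $\lambda_1\ge\dots\ge\lambda_T$ be the eigenvalues of $U^{\mathrm H}U/N$, and let $j=\lfloor\delta T\rfloor$. Write $U=U_1+U_2$, where $U_1$ consists of the $j$ leading terms of the singular value decomposition. Below, $E$ is the row space of $U_1$.

### B. Energy Penalty above the Threshold

In case (i), $\Gamma\ge c(1+\gamma)T$. We first construct a cheap solution.

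Choose $x_0\in\mathcal X$ and $\xi\in\mathcal M_{x_0}$ with $|\xi|=r_0$, and put $b=\sqrt\Gamma-1$. Consider the users whose block is $(x_0,\dots,x_0)$ and whose first channel coefficient satisfies $|\sqrt Nh_{k,1}-b|\le1/b$. For large $T$, the latter event has probability at least
$$b^{-2}e^{-(b+1/b)^2}\ge2e^{-\Gamma}.$$
Hence w.h.p. there are at least $m$ such users. Select the first $m$.

Send $\sqrt N\xi/b$ from the first antenna. Each selected user then receives $\xi$ up to an error of at most $r_0/b^2$. The remaining $m\times(N-1)$ channel matrix is independent of the selection, and its smallest singular value tends to $1-\sqrt\rho$. The other antennas can therefore cancel all errors with energy at most $CN/b^4$.

Using this vector in every time slot shows that, w.h.p., the optimum satisfies
$$\sum_t\lambda_t=T\hat q\le(1+o(1))\,r_0^2T/\Gamma.\tag{24}$$

We now show that $\lambda_1$ alone reaches this value. Take $\delta=T^{-1/3}$. By (24), $\lambda_1\le CT/\Gamma$ and $\lambda_{j+1}\le C/(\delta\Gamma)$. Then (22) gives
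$$\|H_SU_1\|_F^2\le CNT,\qquad\|H_SU_2\|_F^2\le CN/\delta.$$
By Markov's inequality, all but $CN\delta$ selected users satisfy $|h_kU_1|^2\le T/\delta$ and $|h_kU_2|^2\le\delta T$. Let $J$ be the set of users that do. Their blocks are compatible with $E$, so by (23) they lie in a pool of size at most $me^{(1+o(1))\Gamma}$.

Every entry of $H_JU$ has modulus at least $r_0$. Applying Lemma 3 to $U_1$ yields
$$r_0\sqrt{T|J|}\le\|H_JU_1\|_F+\|H_JU_2\|_F\le(1+o(1))\sqrt{m\Gamma\lambda_1}+\sqrt{CN/\delta}.$$
Thus $\lambda_1\ge(1-o(1))r_0^2T/\Gamma$. Together with (24) and (2), this proves (8).

### C. Sum Rate above the Threshold

Fix a finite $(1/T)$-net $\mathcal U$ of the unit sphere of $\mathbb C^T$. Let $u\in\mathcal U$ minimize $\|V(I-uu^{\mathrm H})\|_F^2$. By (8), this minimum is $o(1)NT$ w.h.p., and it never exceeds $NTP$.

Put $h_{\max}=\max_k|h_k|$, so that $h_{\max}^2\to1$ in $L^2$ as $N\to\infty$. Let $Y=h_{\max}V+\Xi$, where $\Xi$ is an independent $N\times T$ matrix with i.i.d. $\mathcal{CN}(0,1)$ entries.

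Given $H$, the vector $h_kY/h_{\max}$ is $h_kV$ plus white Gaussian noise of variance at most one. The channel to $y_k$ can therefore be simulated from $Y$. By data processing and the independence of the data blocks,
$$TR_{\mathrm{CSI}}\le\sum_kI(x_k;Y\mid H)\le I(X;Y\mid H)\le\ln|\mathcal U|+I(X;Y\mid H,u).$$

Given $u$, rotate the time slots so that $u$ is the first coordinate. Apply the Gaussian capacity bound to each entry, and use $\ln(1+t)\le t$ in the other $T-1$ coordinates. Jensen's inequality gives
$$I(X;Y\mid H,u)\le N\ln\big(1+PT\,\mathbb Eh_{\max}^2\big)+\mathbb E\big[h_{\max}^2\|V(I-uu^{\mathrm H})\|_F^2\big].$$
Since $|\mathcal U|$ does not depend on $N$,
$$\frac{R_{\mathrm{CSI}}}N\le\frac{\ln(1+PT)}T+o(1)=o(1).$$
This proves (i).

### D. Sum Rate below the Threshold

In case (ii), $f\le|\mathcal X|^T\bar f$, so Lemma 1 gives the upper bound. In the proof of the lower bound, constants do not depend on $P$.

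Now $\Gamma\le-cT$. Fix $\delta$ so small that (23) is below $m/2$ for large $T$. For a selected user, $h_kU_1$ is an orthogonal projection of $x_k$, so $|h_kU_1|^2\le T$. At least $m/2$ selected users are incompatible with $E$, and each of them must therefore satisfy $|h_kU_2|^2>\delta T$.

By (22), $\lambda_{j+1}\ge c$, and hence $\hat q\ge c$. Comparison with a fixed subset gives $\hat q\le C$. Thus w.h.p. $cP\le a^2\le CP$. The same argument for $K-1$ users shows that w.h.p.
$$\det(I+V'^{\mathrm H}V'/N)\ge(cP)^{\delta T}.\tag{25}$$

Let $\mathcal G$ be a finite $\frac12$-net of $[\sqrt{cP},\sqrt{CP}]$. Let $\mathcal Y$ be the union of the balls of radius $2\sqrt T$ centered at $a'x'$, for $a'\in\mathcal G$ and $x'\in\mathcal X^T$. Given $s=1$, with probability $1-o(1)$ the vector $y$ lies in such a ball with $x'=x$.

Each ball has volume $(4\pi T)^T/T!\le(4\pi e)^T$. Bounding the density of $z$ by means of (25),
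$$\Pr(z\in\mathcal Y)\le|\mathcal G|\,(4e|\mathcal X|)^T(cP)^{-\delta T}+o_N(1).$$
Since $\kappa\ge|\mathcal X|^{-T}$, this is $o(1)\kappa$ for sufficiently large $P$. Recall that $y=z$ when $s=0$. Therefore $\Pr(y\in\mathcal Y)=(1+o(1))\kappa$. Given $y\in\mathcal Y$, with probability $1-o(1)$ the vector $y$ lies in a ball belonging to the true block $x$.

For $y\in\mathcal Y$, choose any ball containing $y$, with center $a''\hat x$. On the event just described, $|a'x-a''\hat x|^2\le16T$. Symbols of unit modulus satisfy
$$|a'x_t-a''\hat x_t|^2\ge a'a''|x_t-\hat x_t|^2.$$
Thus $x$ and $\hat x$ differ in at most $\zeta T$ positions, where $\zeta=C/P$. By Fano's inequality for list decoding, the conditional entropy of $x$ given $y$, averaged over $y\in\mathcal Y$, is at most $T\{H_b(\zeta)+\zeta\ln|\mathcal X|+o(1)\}$.

For every other $y$, that entropy is at most $T\ln|\mathcal X|$. Hence
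$$I(x;y)\ge\kappa T\{\ln|\mathcal X|-H_b(\zeta)-\zeta\ln|\mathcal X|-o(1)\}.$$
Multiplying by $K/(NT)$ proves (ii). ∎

## References

[1] K. Takeuchi, R. R. Müller, and T. Kawabata, "Large-system analysis of joint user selection and vector precoding for multiuser MIMO downlink," arXiv:1204.3711, 2012.

[2] K. Takeuchi and T. Kawabata, "A greedy algorithm of data-dependent user selection for fast fading Gaussian vector broadcast channels," arXiv:1201.6453, 2012.

[3] H. Weingarten, Y. Steinberg, and S. Shamai (Shitz), "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 9, 2006.

[4] P. Viswanath and D. N. C. Tse, "Sum capacity of the vector Gaussian broadcast channel and uplink-downlink duality," *IEEE Trans. Inf. Theory*, vol. 49, no. 8, 2003.

[5] T. Yoo and A. Goldsmith, "On the optimality of multiantenna broadcast scheduling using zero-forcing beamforming," *IEEE J. Sel. Areas Commun.*, vol. 24, no. 3, 2006.

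[6] H. Huh, A. M. Tulino, and G. Caire, "Network MIMO with linear zero-forcing beamforming: Large system analysis, impact of channel estimation and reduced-complexity scheduling," arXiv:1012.3198, 2010.

[7] B. M. Hochwald, C. B. Peel, and A. L. Swindlehurst, "A vector-perturbation technique for near-capacity multiantenna multiuser communication—Part II: Perturbation," *IEEE Trans. Commun.*, vol. 53, no. 3, 2005.

[8] R. R. Müller, D. Guo, and A. L. Moustakas, "Vector precoding for wireless MIMO systems and its replica analysis," *IEEE J. Sel. Areas Commun.*, vol. 26, no. 3, 2008.

[9] "A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures," arXiv:2612.20278.

[10] Z. Dong, T. Jiang, T. Pham, and J. Yao, "Extreme principal minors of Wishart and deformed GOE matrices," arXiv:2608.13154, 2026.

[11] R. Song, K. M. Attiah, and W. Yu, "Coded downlink massive random access and a finite de Finetti theorem," arXiv:2405.08301, 2024.

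[12] A. Tchamkerten, V. Chandar, and G. W. Wornell, "Communication under strong asynchronism," *IEEE Trans. Inf. Theory*, vol. 55, no. 10, 2009.

[13] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik, "A second moment proof of the spread lemma," arXiv:2209.11347, 2022.

[14] D. Achlioptas and A. Coja-Oghlan, "Algorithmic barriers from phase transitions," in *Proc. 49th IEEE FOCS*, 2008.

[15] H. Sato, "An outer bound to the capacity region of broadcast channels," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, 1978.

[16] P. J. Forrester, *Log-Gases and Random Matrices*. Princeton University Press, 2010.

[17] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
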